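\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\avg}{\frac1N\sum_{n=1}^N}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Hidden Compact Groups and the Invariant Measures of Non-Linear Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a structure theorem for the non-linear filter of a stationary ergodic hidden Markov model on a compact metric space, with no mixing, continuity or nondegeneracy assumption. The model has a hidden phase in a homogeneous space $U$ of a compact group $G$. The phase is independent of the observations, and it is moved by group elements computed from past observations. In time average, a filter whose prior is absolutely continuous with respect to the stationary filter forgets everything except its posterior on this phase. Each $G$-orbit of probability measures on $U$ gives an ergodic invariant measure of the filter. For a weak Feller filter with a uniquely ergodic signal, this list is complete if and only if the filter is equicontinuous in the mean. Under the Lipschitz conditions of Demirci and Y\"uksel, $U$ is finite.
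\end{abstract}

\maketitle

\section{Introduction}
A filter may remember its prior forever although the signal forgets its initial state at once. Toss a fair coin repeatedly and observe only whether the outcome has changed. The observations say nothing about the current face, but they carry forward any knowledge of the first one.

We show that this mechanism, with a compact group in place of the group of order two, is present in every stationary ergodic model whose filter is not stable in time average. We then use the group to find all invariant measures of an equicontinuous filter with a uniquely ergodic signal. Reachability is exactly the case in which the group acts on a single point.

\section{Notation and preliminaries}
The signal $X_n$ is a Markov chain with kernel $\T$ on a compact metric space $(\X,d)$. Given the signal, the observations $Y_n$ are independent with laws $\Q(\cdot\mid X_n)$ on a Polish space $\mathbb Y$. Both kernels are only assumed to be Borel. We write $\PP(V)$ for the probability measures on $V$ with the weak topology, and $\Z=\PP(\X)$. The total variation norm is $\|z\|_{TV}=\sup_{|f|\le1}|z(f)|$. Fix a sequence $(e_i)$ dense in the unit ball of $C(\X)$ and put
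\[
|z|^2=\sum_{i\ge1}2^{-i}z(e_i)^2 .
\]
This norm embeds $\Z$ as a compact convex subset of a Hilbert space, and $|z|\le\|z\|_{TV}$. A conditional law of $X_n$ is then a conditional expectation of the vector $\delta_{X_n}$.

Let $F(z,y)$ be a jointly measurable version of the law of $X_1$ given $Y_1=y$, when $X_0\sim z$. The filter with prior $z$ is
\[
Z_0^z=z,\qquad Z^z_{n+1}=F(Z^z_n,Y_{n+1}).
\]
Under the law $P^z$ of the model with $X_0\sim z$, it is a Markov chain on $\Z$, whose kernel we call $\eta$. The barycenter of an $\eta$-invariant measure is $\T$-invariant. If $\Phi$ is continuous and convex, then $\eta^n\Phi$ is convex, by the conditional Jensen inequality.

Call a $\sigma$-field $\cG$ \emph{admissible at time $n$} if, given $\cG\vee\sigma(X_n)$, the future $(X_k,Y_k)_{k>n}$ follows the model started at $X_n$. In that case
\begin{equation}\label{adm}
P(X_k\in\cdot\mid\cG,Y_{n+1},\dots,Y_k),\quad k\ge n,\quad\text{obeys the filter recursion and has kernel }\eta .
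\end{equation}
See \cite[Appendix A]{vH12} for these standard facts.

\emph{Throughout, $\pi$ is an ergodic invariant probability measure of $\T$}, and $P$ is the law of the stationary process $(X_n,Y_n)_{n\in\mathbb Z}$ with $X_0\sim\pi$. The shift $\tau$ is ergodic under $P$, because $(X,Y)$ is a factor of the product of $X$ with an i.i.d.\ sequence. Put
\[
\cF_n=\sigma(X_k,Y_k:k\le n),\qquad \omega_n=(\dots,Y_{n-1},Y_n),\qquad \cY_n=\sigma(\omega_n).
\]
Let $\Omega$ be the space of observation histories, $\nu$ the law of $\omega_0$, and $S\omega_n=\omega_{n-1}$. The \emph{stationary filter} is $\mu(\omega_n)=P(X_n\in\cdot\mid\cY_n)$.

\begin{definition}
The filter is \emph{stable in time average} if $\avg E^z|Z_n^z-Z_n^\pi|\to0$ for all $z\ll\pi$. It is an \emph{$L$-chain} if $\{\eta^n\Phi:n\ge1\}$ is equicontinuous for each $\Phi\in C(\Z)$. A point of $\Z$ is \emph{reachable} if, from every prior, the filter visits each of its neighborhoods with positive probability.
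\end{definition}

The last two notions are those of \cite{DY}, since Lipschitz functions are dense in $C(\Z)$.

\subsection{Literature Review}
Blackwell \cite{Bla} asked when the filter has a unique invariant measure, and Kaijser \cite{Kai} showed that ergodicity of a finite signal is not enough. Kochman and Reeds \cite{KR} and Chigansky and van Handel \cite{CvH} arrived at necessary and sufficient conditions for countable models. The latter paper also lists the invariant measures in the coin example \cite[Example 3.3]{CvH}.

For general spaces, Kunita \cite{Kun} placed all invariant measures between a minimal and a maximal one in the convex order. His proof that these two agree has a gap \cite{BCL}. For nondegenerate observations, the conclusion holds if the signal is absolutely regular \cite{vH09} or has a suitable asymptotic coupling \cite{TvH}, but it fails in general \cite{vH12}. The counterexamples in \cite{BCL,vH12}, and those of Rebeschini and van Handel in infinite dimension \cite{RvH}, are built on a symmetry. Demirci and Y\"uksel \cite{DY} proved that the filter is an $L$-chain under Lipschitz conditions, and that an $L$-chain with a reachable state is uniquely ergodic. Their work leads to our question: what does an equicontinuous filter do when no state is reachable?

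The closest classification result that we know is due to Benoist, Pellegrini and Szczepanek \cite{BPS}. For finite-dimensional quantum trajectories, they index the ergodic measures by the orbits of a compact group, using equicontinuity and products of matrices.

Our method comes from the structure theory of Furstenberg \cite{Fur} and Zimmer \cite{Zim}. We borrow from it the diagonalization of an invariant kernel and Mackey's reduction of a cocycle; see also \cite{Gla}. That theory conditions on a shift-invariant $\sigma$-field, which here would contain the future observations. A filter conditions on $\cY_n$, so two conditionally independent copies of the signal need not form a stationary process. Lemma~\ref{key} overcomes this by comparing traces before and after one observation. Conditional mixing properties relative to past observations were studied by van Handel \cite{vH14} in connection with sequential decisions.

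\section{Main Results}

\subsection{The Phase of a Hidden Markov Model.}

\begin{definition}\label{phase}
Let a compact metrizable group $G$ act continuously and transitively by isometries on a compact metric space $U$, with invariant probability measure $m$. Let $c:\Omega\to G$ and $\psi:\Omega\times\X\to U$ be Borel, and write
\[
c_n=c(\omega_n),\qquad C_n=c_n\cdots c_1,\qquad \psi_n=\psi(\omega_n,X_n).
\]
These data form a \emph{phase} if
\begin{itemize}
\item[(i)] $\psi_n=c_n\psi_{n-1}$ almost surely;
\item[(ii)] $\psi_0$ has law $m$ and is independent of $Y=(Y_n)_{n\in\mathbb Z}$;
\item[(iii)] the map $(Y,g)\mapsto(\tau Y,c_1g)$ is ergodic for the product of the law of $Y$ and Haar measure.
\end{itemize}
Fix a version $\zeta(\omega,u)=P(X_0\in\cdot\mid\omega_0=\omega,\psi_0=u)$, and put $\zeta_n=\zeta(\omega_n,\psi_n)$. The phase is \emph{maximal} if
\begin{equation}\label{max}
\avg E\Big|E\big[f\,(\delta_{X_n}-\zeta_n)\mid\cY_n\big]\Big|\longrightarrow0\qquad\text{for every }f\in L^1(\cF_0).
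\end{equation}
\end{definition}

For $w\in\PP(U)$ define
\[
\zeta(\omega,w)=\int_U\zeta(\omega,u)\,w(du),\qquad
\M_w=\text{law of }\zeta(\omega,gw)\text{ under }\nu(d\omega)\,dg ,
\]
where $dg$ is Haar measure. Thus $\zeta(\omega,w)$ is the belief of an observer who has seen $\omega$ and assigns the law $w$ to the phase. In particular, $\M_m$ is the law of the stationary filter.

To perturb the stationary filter, take a Borel family of priors $z(\omega)=f(\omega,\cdot)\mu(\omega)\in\Z$, and put $P^f=f(\omega_0,X_0)\,P$. Under $P^f$, the history $\omega_0$ has law $\nu$, and the model is then run from the prior $z(\omega_0)$. Its filter is $Z_n=P^f(X_n\in\cdot\mid\cY_n)$.

\begin{theorem}[\bf Structure of the Filter]\label{structure}
Every stationary ergodic hidden Markov model has a maximal phase. For any maximal phase the following hold.
\begin{itemize}
\item[(i)] Each $\M_w$ is an ergodic invariant measure of $\eta$ with barycenter $\pi$. The map $w\mapsto\M_w$ is continuous, and $\M_w=\M_{w'}$ if and only if $w'\in Gw$.
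\item[(ii)] Let $z(\omega)\ll\mu(\omega)$ be as above, and let $W=P^f(\psi_0\in\cdot\mid Y)$. Then
\begin{equation}\label{track}
\avg E^f\big|Z_n-\zeta(\omega_n,C_nW)\big|\longrightarrow0 ,
\end{equation}
and the occupation measures $\avg\delta_{Z_n}$ converge to $\M_W$ in $P^f$-probability.
\end{itemize}
\end{theorem}

In the remaining statements a maximal phase is fixed.

\begin{corollary}\label{stability}
The space $U$ is a point if and only if $\avg E^f|Z_n-\mu(\omega_n)|\to0$ for every family $z(\omega)\ll\mu(\omega)$. If $U$ is a point, the filter is stable in time average.
\end{corollary}

So a filter that is not stable in time average always has a nontrivial phase.

\subsection{Classification of the Invariant Measures.}
The next condition asks that finitely many bits about $X_0$ be almost as useful, in the long run, as $X_0$ itself.

\begin{definition}
The filter is \emph{equicontinuous in the mean} if for every $\varepsilon>0$ there is a Borel map $J$ from $\X$ to a finite set such that
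\begin{equation}\label{meaneq}
\limsup_{n\to\infty}E\big|P(X_n\in\cdot\mid\cY_n,X_0)-P(X_n\in\cdot\mid\cY_n,J(X_0))\big|^2\le\varepsilon .
\end{equation}
\end{definition}

\begin{theorem}[\bf Classification]\label{class}
Suppose that the filter is equicontinuous in the mean; this holds for every $L$-chain. Then its invariant measures with barycenter $\pi$ are exactly the mixtures of the $\M_w$, and $Gw\mapsto\M_w$ is a homeomorphism from $\PP(U)/G$ onto the ergodic ones. Hence there is either one such ergodic measure or a continuum of them.

Conversely, if $\eta$ is weak Feller and every invariant measure with barycenter $\pi$ is a mixture of the $\M_w$, then the filter is equicontinuous in the mean.
\end{theorem}

\subsection{Reachability and Unique Ergodicity.}

\begin{theorem}[\bf Filters that are $L$-Chains]\label{Lchain}
Suppose that the filter is an $L$-chain and that $\pi$ is the only invariant measure of $\T$. From every prior, the occupation measures of the filter converge almost surely to a random member of $\{\M_w:w\in\PP(U)\}$. Moreover, the following are equivalent:
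\begin{itemize}
\item[(a)] $U$ is a point;
\item[(b)] the filter is uniquely ergodic;
\item[(c)] the filter has a reachable state;
\item[(d)] the filter is stable in time average.
\end{itemize}
\end{theorem}

The implication (c)$\Rightarrow$(b) is \cite[Theorem 5]{DY}. By \cite[Theorem 3]{DY}, either of the next two assumptions makes the filter an $L$-chain.

\begin{assumption}\label{A1}
The map $x\mapsto\T(\cdot\mid x)$ is $\alpha$-Lipschitz in total variation, for some $\alpha>0$.
\end{assumption}

\begin{assumption}\label{A2}
The map $x\mapsto\T(\cdot\mid x)$ is $\theta$-Lipschitz for the Wasserstein distance of order one, where $0<\theta<1$. The map $x\mapsto\Q(\cdot\mid x)$ is $\gamma$-Lipschitz in total variation, for some $\gamma>0$.
\end{assumption}

\begin{corollary}\label{finite}
Put $r=2/\alpha$ under Assumption~\ref{A1}, and $r=2(1-\theta)/(\gamma\theta)$ under Assumption~\ref{A2}. In either case $U$ is finite, and $\X$ contains $|U|$ points at mutual distance at least $r$. If $\pi$ is the only invariant measure of $\T$, the ergodic invariant measures of the filter are therefore parametrized by a finite-dimensional simplex modulo a transitive permutation group.
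\end{corollary}

For nondegenerate observations and a signal that converges uniformly in law, reachability need not be checked at all.

\begin{theorem}[\bf Nondegenerate Observations]\label{nondeg}
Suppose that $\Q(dy\mid x)=q(x,y)\varphi(dy)$ with $q>0$ and $\varphi$ $\sigma$-finite, that $\sup_x|\T^n(\cdot\mid x)-\pi|\to0$, and that $\eta$ is weak Feller. Then the filter is uniquely ergodic if and only if it is an $L$-chain. In that case $\eta^n(\cdot\mid z)$ converges weakly to the invariant measure, uniformly in $z$.
\end{theorem}

\subsection{Examples.}

\begin{example}[Every homogeneous space occurs]
Given $G$ and $U$, let the $Y_n$ be i.i.d.\ with Haar law, $V_n=Y_nV_{n-1}\in U$, and $X_n=(V_n,Y_n)$. The signal reaches its invariant law in two steps. If $w$ is the first marginal of the prior, then $Z_n=(Y_n\cdots Y_1w)\otimes\delta_{Y_n}$, so the filter is an $L$-chain. The choice $\psi_n=V_n$, $c_n=Y_n$ gives a phase, and it is maximal because $\zeta_n=\delta_{X_n}$.
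\end{example}

\begin{example}[Equicontinuity is needed]
Let the $Y_n$ be i.i.d.\ uniform on $\mathbb R^2/\mathbb Z^2$, let $A$ be a hyperbolic automorphism, and put $V_n=AV_{n-1}+Y_n$ and $X_n=(V_n,Y_n)$. Again the signal reaches its invariant law in two steps, and the filter is weak Feller. By the Riemann--Lebesgue lemma, the one-point phase satisfies \eqref{max}. But point masses remain point masses, so the law of $\delta_{X_0}$ is a second invariant measure. This also shows that Theorem~\ref{structure}(ii) fails for singular priors.
\end{example}

\begin{remark}
With constant observations and a deterministic signal, Theorem~\ref{structure} reduces to the classical splitting into a group rotation and a weakly mixing part. Weak mixing does not imply mixing, so the time averages cannot be removed. The maps $c$ and $\psi$ are only measurable, and $G$ need not act on $\X$. In particular, we do not claim that instability requires a symmetry of $\Q$ of the kind considered in \cite{RvH}.
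\end{remark}

\section{Proofs of the Main Theorems}

\subsection{Construction of a Maximal Phase.}

\begin{definition}
A \emph{rotating vector} is a square integrable, $\cF_0$-measurable random vector $v\in\mathbb R^p$ such that $v\circ\tau=O(\omega_1)v$ almost surely, for some Borel map $O$ from $\Omega$ to the orthogonal group $\mathrm O(p)$.
\end{definition}

By ergodicity, a rotating vector has constant length. The next lemma shows that rotating vectors account for all persistent conditional correlations.

\begin{lemma}\label{key}
Let $f$ and $D$ be bounded $\cF_0$-measurable real random variables, and put $f_{-n}=f\circ\tau^{-n}$. If $E[vD\mid\cY_0]=0$ for every rotating vector $v$, then
\[
\avg\big\|E[f_{-n}D\mid\cY_0]\big\|_2^2\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Assume $|f|\le1$. For $h\in L^2(P)$ and a $\sigma$-field $\cG$, write
\[
I_N(h\mid\cG)=\avg\big\|E[f_{-n}h\mid\cG]\big\|_2^2 .
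\]
We show that any subsequence has a further subsequence along which $I_N(D\mid\cY_0)\to0$.

\emph{Step 1: a limiting kernel.} Let $P_\omega$ be the law of the past $\xi=(X_k,Y_k)_{k\le0}$ given $\omega_0=\omega$. The symmetric kernel
\[
k_N(\xi,\xi')=\avg f_{-n}(\xi)f_{-n}(\xi')
\]
defines a positive operator of trace at most $1$ on almost every $L^2(P_\omega)$. Kernels with this property form a bounded convex subset of $L^2\big(\int P_\omega\otimes P_\omega\,\nu(d\omega)\big)$. The subset is closed, because Hilbert--Schmidt limits preserve positivity and the trace bound. So along a subsequence $k_N$ converges weakly to a kernel $k$ with the same property.

Diagonalize these compact operators, measurably in $\omega$. We obtain $k=\sum_iv_i\otimes v_i$, where the $v_i$ are $\cF_0$-measurable and
\[
E[v_iv_j\mid\cY_0]=\lambda_i(\omega_0)\delta_{ij},\qquad\lambda_1\ge\lambda_2\ge\dots\ge0,\qquad\sum_i\lambda_i\le1 .
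\]
Along the subsequence,
\begin{equation}\label{lim0}
I_N(h\mid\cY_0)\longrightarrow\sum_i\big\|E[v_ih\mid\cY_0]\big\|_2^2,\qquad h\in L^2(P).
\end{equation}
For bounded $h$, this follows by testing $k_N$ against $\bar h\otimes\bar h$, where $\bar h=E[h\mid\cF_0]$. It extends to $L^2(P)$ since both sides are positive quadratic forms bounded by $\|h\|_2^2$.

Put $v_i'=v_i\circ\tau$. Apply \eqref{lim0} to $h\circ\tau^{-1}$ and use stationarity. Shifting the index in a bounded average does not change its limit, so
\begin{equation}\label{lim1}
I_N(h\mid\cY_1)\longrightarrow\sum_i\big\|E[v_i'h\mid\cY_1]\big\|_2^2 .
\end{equation}

\emph{Step 2: one more observation.} Let $h$ be bounded and let $\mathcal B$ be a finite partition into $\sigma(Y_1)$-measurable events. For $B\in\mathcal B$, the variable $h_B=h\mathbf 1_B/\sqrt{P(B\mid\cY_0)}$, with $0/0=0$, is in $L^2(P)$. For any $a\in L^2(P)$,
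\[
\big\|E[ah\mid\cY_0\vee\mathcal B]\big\|_2^2=\sum_{B\in\mathcal B}\big\|E[ah_B\mid\cY_0]\big\|_2^2 .
\]
Thus \eqref{lim0} also holds for this $h$ with $\cY_0\vee\mathcal B$ in place of $\cY_0$, and with the same $v_i$. Now $I_N(h\mid\cY_0\vee\mathcal B)\le I_N(h\mid\cY_1)$. Let $N\to\infty$, use \eqref{lim1}, and then let $\mathcal B$ increase to $\sigma(Y_1)$. This gives
\begin{equation}\label{order}
\sum_i\big\|E[v_ih\mid\cY_1]\big\|_2^2\le\sum_i\big\|E[v_i'h\mid\cY_1]\big\|_2^2 .
\end{equation}

On the space $L^2(P(\cdot\mid\cY_1))$ consider the positive operators
\[
K=\sum_iv_i\otimes v_i,\qquad K'=\sum_iv_i'\otimes v_i' .
\]
Their traces have the same finite mean $\sum_iEv_i^2$. In \eqref{order} we may multiply $h$ by the indicator of any event in $\cY_1$. We may also let $h$ range over the rational simple functions of a countable generating algebra, which are dense in each of these spaces. Hence $K\le K'$ almost surely. A positive operator of trace zero vanishes, so
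\begin{equation}\label{equal}
K=K'\quad\text{almost surely.}
\end{equation}

\emph{Step 3: the eigenvectors rotate.} The Gram matrix $\Lambda=(E[v_iv_j\mid\cY_1])_{i,j}$ has the same nonzero eigenvalues as $K$, with multiplicity. By \eqref{equal}, these are the nonzero $\lambda_i(\omega_1)$. Also $E[\Lambda\mid\cY_0]=\operatorname{diag}(\lambda_i(\omega_0))$. By stationarity,
\[
E\|\Lambda\|_{HS}^2=E\sum_i\lambda_i(\omega_1)^2=E\big\|E[\Lambda\mid\cY_0]\big\|_{HS}^2\le1 .
\]
Therefore $\Lambda=\operatorname{diag}(\lambda_i(\omega_0))$. In particular $\lambda_i(\omega_1)=\lambda_i(\omega_0)$, so each $\lambda_i$ is constant.

Fix an eigenvalue $\lambda>0$ and let $v$ be the finite column vector $(v_i:\lambda_i=\lambda)$. The coordinates of $v/\sqrt\lambda$ form an orthonormal basis of the $\lambda$-eigenspace of $K$. Those of $(v\circ\tau)/\sqrt\lambda$ do the same for $K'$. By \eqref{equal}, $v\circ\tau=O(\omega_1)v$ with the orthogonal matrix
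\[
O(\omega_1)=\lambda^{-1}E[(v\circ\tau)v^{\mathsf T}\mid\cY_1].
\]
So every nonzero $v_i$ is a coordinate of a rotating vector, and the limit in \eqref{lim0} is zero for $h=D$.
\end{proof}

\begin{lemma}\label{present}
Every rotating vector is almost surely a function of $(\omega_0,X_0)$.
\end{lemma}

\begin{proof}
Given $\varepsilon>0$, choose $n$ and a function $\tilde v$ of $(\omega_0,X_{-n},\dots,X_0)$ with $\|v-\tilde v\|_2<\varepsilon$. By orthogonality, $v$ is within $\varepsilon$ of $(O(\omega_n)\cdots O(\omega_1))^{-1}(\tilde v\circ\tau^n)$. Hence $v$ is a function of $Y$ and $(X_k)_{k\ge0}$. But $v$ is $\cF_0$-measurable, and $\cF_0$ is conditionally independent of $(X_k,Y_k)_{k\ge1}$ given $(\omega_0,X_0)$. So $v=E[v\mid\omega_0,X_0]$.
\end{proof}

The next lemma is Mackey's reduction. We give the proof because the change of coordinates must depend on past observations only.

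\begin{lemma}\label{mackey}
Let $\Gamma$ be a compact metrizable group and $O:\Omega\to\Gamma$ a Borel map. There are a closed subgroup $G$ and a Borel map $a:\Omega\to\Gamma$ such that $c(\omega)=a(\omega)^{-1}O(\omega)a(S\omega)$ lies in $G$ almost surely and satisfies Definition~\ref{phase}(iii).
\end{lemma}

\begin{proof}
The map $R_O(\omega,t)=(S\omega,O(\omega)^{-1}t)$ preserves $\nu(d\omega)\,dt$ on $\Omega\times\Gamma$. Let $(h_j)$ be dense among its invariant $L^2$ functions, and put $H(\omega)=(h_j(\omega,\cdot))_j\in L^2(\Gamma)^{\mathbb N}$. With $\Gamma$ acting by left translation, $H(\omega)=O(\omega)H(S\omega)$. The orbit space of this action is separable and metrizable, and $S$ is ergodic. So $H(\omega)$ lies almost surely in a single orbit $\Gamma H_*$. Let $G$ be the stabilizer of $H_*$. A Borel section of $\Gamma/G$ gives $H(\omega)=a(\omega)H_*$, and then $c(\omega)\in G$.

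The map $(\omega,t)\mapsto(\omega,a(\omega)t)$ conjugates $R_c$ to $R_O$, and it turns $h_j$ into the $j$th coordinate of $H_*$. Hence every $R_c$-invariant $L^2$ function on $\Omega\times\Gamma$ is independent of $\omega$ and invariant under left translation by $G$.

A Borel section of $G\backslash\Gamma$ gives a Borel map $b:\Gamma\to G$ with $b(gt)=gb(t)$ for $g\in G$. This map sends Haar measure to Haar measure. If $h$ is bounded and $R_c$-invariant on $\Omega\times G$, the previous paragraph applies to $h(\omega,b(t))$ and shows that $h$ is constant. Thus $R_c$ is ergodic on $\Omega\times G$. So is its natural extension, whose inverse is the map in Definition~\ref{phase}(iii).
\end{proof}

\begin{lemma}\label{indep}
Let $c$ satisfy Definition~\ref{phase}(iii), and let $G$ act continuously on a compact metric space. Let $(V_n)$ be a process in that space, jointly stationary with $Y$, such that $V_n=c_nV_{n-1}$. Then $V_0$ is independent of $Y$ and has a $G$-invariant law.
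\end{lemma}

\begin{proof}
The conditional law $\kappa(Y)$ of $V_0$ given $Y$ satisfies $\kappa(\tau Y)=c_1\kappa(Y)$. So $g^{-1}\kappa(Y)$ is invariant under the ergodic map $(Y,g)\mapsto(\tau Y,c_1g)$, and equals a constant $\kappa$ almost everywhere. By continuity in $g$, for almost every $Y$ we have $\kappa(Y)=g\kappa$ for all $g$.
\end{proof}

\begin{lemma}\label{exists}
A maximal phase exists.
\end{lemma}

\begin{proof}
Since $L^2(P)$ is separable, there are rotating vectors $v^1,v^2,\dots$ such that every rotating vector is almost surely a function of $\mathbf v=(v^1,v^2,\dots)$. The variable $\mathbf v$ lies in a product of spheres. A product $\Gamma$ of orthogonal groups acts on this space by isometries of a product metric, and $\mathbf v\circ\tau=O(\omega_1)\mathbf v$ for a Borel map $O:\Omega\to\Gamma$.

Apply Lemma~\ref{mackey} and put $\psi_0=a(\omega_0)^{-1}\mathbf v$. By Lemma~\ref{present}, this is a function of $(\omega_0,X_0)$. Its shifts satisfy $\psi_n=c_n\psi_{n-1}$. The orbit $G\psi_0$ is shift invariant, so it is almost surely a fixed orbit $U$. Lemma~\ref{indep} gives Definition~\ref{phase}(ii). We have thus built a phase.

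Put $D=e_i(X_0)-\zeta_0(e_i)$. Then $E[D\mid\omega_0,\psi_0]=0$, and every rotating vector is a function of $(\omega_0,\psi_0)$. So Lemma~\ref{key} applies to $D$. Shifting its $n$th term by $n$ and summing over $i$ with weights $2^{-i}$ proves \eqref{max} for bounded $f$. Truncation gives the general case.
\end{proof}

\subsection{Proof of the Structure Theorem.}
We first realize $\M_w$ as the law of a filter with side information about the phase.

\begin{lemma}\label{realize}
Let $w\in\PP(U)$. On an extension of the stationary model there is a process $g_n=c_ng_{n-1}$, $n\in\mathbb Z$, such that $g_0$ has Haar law and is independent of $Y$, the $\sigma$-field $\sigma(\omega_n,g_n)$ is admissible at time $n$, and
\[
P(\psi_n\in\cdot\mid\omega_n,g_n)=g_nw,\qquad P(X_n\in\cdot\mid\omega_n,g_n)=\zeta(\omega_n,g_nw).
\]
\end{lemma}

\begin{proof}
Draw $u\sim w$ independently of $(X,Y)$. Then draw $g_0$ uniformly from the coset $\{g:gu=\psi_0\}$, and define $g_n$ by the recursion. Given $(X,Y,u)$, the variable $g_n$ is uniform on $\{g:gu=\psi_n\}$.

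Since $\psi_n$ has law $m$ and is independent of $(Y,u)$, the variable $g_n$ has Haar law and is independent of $(Y,u)$. As $\psi_n=g_nu$, the first formula follows. Moreover, $(u,g_n)$ is conditionally independent of $(X,Y)$ given the $\cF_n$-measurable variable $\psi_n$. This gives admissibility, and also $P(X_n\in\cdot\mid\omega_n,g_n,u)=\zeta(\omega_n,g_nu)$. Integrating over $u$ gives the second formula.
\end{proof}

We will twice use the following approximation. For each $\varepsilon>0$ there is a bounded Hilbert space valued function $\tilde\zeta(\omega,u)$, Lipschitz in $u$ uniformly in $\omega$, with
\begin{equation}\label{approx}
\|\zeta-\tilde\zeta\|_{L^2(\nu\otimes m)}<\varepsilon .
\end{equation}
Indeed, finite sums of products of a bounded function of $\omega$ and a Lipschitz function of $u$ are dense.

\begin{proof}[Proof of Theorem~\ref{structure}]
Existence is Lemma~\ref{exists}.

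(i) In Lemma~\ref{realize} we have $\sigma(\omega_{n+1},g_{n+1})=\sigma(\omega_n,g_n,Y_{n+1})$. By \eqref{adm}, $Z_n=\zeta(\omega_n,g_nw)$ is a Markov chain with kernel $\eta$. It is a function of the stationary ergodic process $(\omega_n,g_n)$. So its law $\M_w$ is invariant and ergodic, and it has barycenter $\pi$.

For each fixed $u$, the point $gu$ has law $m$ under Haar measure. Hence \eqref{approx} gives $\|\zeta(\omega,gw)-\tilde\zeta(\omega,gw)\|_{L^2(\nu\otimes dg)}<\varepsilon$ for every $w$. Since $\tilde\zeta(\omega,gw)$ is continuous in $w$, so is $\M_w$.

Clearly $\M_{gw}=\M_w$. Conversely, $\M_w$ determines the law of the stationary chain $(Z_n,Y_n)$, and hence that of $(\omega_0,Z_0)$. The image of $Z_0$ under $\psi(\omega_0,\cdot)$ is $g_0w$. So $\M_w$ determines the orbit $Gw$.

(ii) Let $W_n=P^f(\psi_0\in\cdot\mid\cY_n)$. Then $E^f[\zeta_n\mid\cY_n]=\zeta(\omega_n,C_nW_n)$, and Bayes' formula gives
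\[
E^f\big|Z_n-\zeta(\omega_n,C_nW_n)\big|=E\big|E[f(\omega_0,X_0)(\delta_{X_n}-\zeta_n)\mid\cY_n]\big| .
\]
The time averages tend to zero by \eqref{max}. Since $P^f\ll P$, Definition~\ref{phase}(ii) shows that $W\ll m$ almost surely. Martingale convergence for the densities gives $E^f\|W_n-W\|_{TV}\to0$. Together with
\begin{equation}\label{tv}
|\zeta(\omega,gw)-\zeta(\omega,gw')|\le\|w-w'\|_{TV},
\end{equation}
this proves \eqref{track}.

Let $(w_j)$ be dense in total variation among the probability measures $w\ll m$. By the ergodic theorem and Fubini's theorem, for almost every $Y$ there is a $g\in G$ such that
\begin{equation}\label{generic}
\avg\delta_{\zeta(\omega_n,C_nw)}\longrightarrow\M_w
\end{equation}
for all $w=gw_j$. These measures are again dense. By \eqref{tv}, the convergence \eqref{generic} then holds for all $w\ll m$ simultaneously. Take $w=W$ and use \eqref{track}.
\end{proof}

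\begin{proof}[Proof of Corollary~\ref{stability}]
If $U$ is a point, then $\zeta_n=\mu(\omega_n)$, and \eqref{track} is the first claim. Otherwise choose $w\ll m$ with $w\ne m$, and take $f=(dw/dm)\circ\psi$. The law of $Y$ is unchanged, and $W=w$. The occupation measures of $Z_n$ and $\mu(\omega_n)$ then have the different limits $\M_w$ and $\M_m$.

Finally, let $U$ be a point, $z\ll\pi$ and $f=(dz/d\pi)(X_0)$. Then
\begin{align*}
E^z|Z_n^z-Z_n^\pi|&=E\big|E[f(\delta_{X_n}-Z_n^\pi)\mid Y_1,\dots,Y_n]\big|\\
&\le E\big|E[f(\delta_{X_n}-\zeta_n)\mid\cY_n]\big|+E\big[f\,|\mu(\omega_n)-Z_n^\pi|\big].
\end{align*}
The first term is handled by \eqref{max}. The second tends to zero, since by stationarity and martingale convergence
\begin{equation}\label{window}
E|\mu(\omega_n)-Z_n^\pi|=E\big|\mu(\omega_0)-P(X_0\in\cdot\mid Y_{1-n},\dots,Y_0)\big|\longrightarrow0 .
\end{equation}
\end{proof}

\subsection{Proof of the Classification Theorem.}
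Write $\widehat Z_n=P(X_n\in\cdot\mid\cY_n,X_0)$ and $Z_n^J=P(X_n\in\cdot\mid\cY_n,J(X_0))$. The second is a conditional expectation of the first, so
\begin{equation}\label{pyth}
E|\widehat Z_n-Z_n^J|^2=E|\widehat Z_n|^2-E|Z_n^J|^2 .
\end{equation}
By the Markov property, $\widehat Z_n\circ\tau^{-n}=P(X_0\in\cdot\mid\cY_0\vee\cF_{-n})$. This reverse martingale converges in $L^2$ to Kunita's maximal filter $\overline Z$. Since $\psi_0=c_0\cdots c_{1-n}\psi_{-n}$ is measurable for each $\cY_0\vee\cF_{-n}$, we have $\zeta_0=E[\overline Z\mid\omega_0,\psi_0]$. Hence
\begin{equation}\label{gap}
E|\overline Z-\zeta_0|^2=E|\overline Z|^2-E|\zeta_0|^2 .
\end{equation}

\begin{lemma}\label{criterion}
The filter is equicontinuous in the mean if and only if $\overline Z=\zeta_0$ almost surely.
\end{lemma}

\begin{proof}
For any finite-valued $J$,
\[
E\big|Z_n^J-E[\zeta_n\mid\cY_n,J(X_0)]\big|=\sum_jE\big|E[\mathbf 1_{\{J(X_0)=j\}}(\delta_{X_n}-\zeta_n)\mid\cY_n]\big| .
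\]
By \eqref{max} and Jensen's inequality, $\limsup_N\avg E|Z_n^J|^2\le E|\zeta_0|^2$. Comparing \eqref{pyth} and \eqref{gap}, the left side of \eqref{meaneq} is at least $E|\overline Z-\zeta_0|^2$. This proves one direction.

Conversely, suppose $\overline Z=\zeta_0$, so that $\|\widehat Z_n-\zeta_n\|_2\to0$. Take $\tilde\zeta$ as in \eqref{approx}, with Lipschitz constant $L>0$. As $\psi_0$ is a function of $(\omega_0,X_0)$, there are a finite-valued $J$ and a $U$-valued function $\tilde\psi$ of $(\omega_0,J(X_0))$ with $\|d_U(\psi_0,\tilde\psi)\|_2<\varepsilon/L$. Each $C_n$ is an isometry, so
\[
\big\|\zeta_n-\tilde\zeta(\omega_n,C_n\tilde\psi)\big\|_2<2\varepsilon\qquad\text{for all }n\ge1.
\]
Now $Z_n^J$ is the best $L^2$ approximation of $\widehat Z_n$ by a function of $(\omega_n,J(X_0))$. Thus $\limsup_n\|\widehat Z_n-Z_n^J\|_2\le2\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{class}]
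Let $\Phi(z)=|z|^2$. By \eqref{adm}, the right side of \eqref{pyth} equals $E[\eta^n\Phi(\delta_{X_0})-\eta^n\Phi(Z_0^J)]$. If the cells of $J$ have small diameter, then $Z_0^J$ is uniformly close to $\delta_{X_0}$. So every $L$-chain is equicontinuous in the mean.

Assume equicontinuity in the mean, and let $\M$ be invariant with barycenter $\pi$. Start the model and the filter with $(Z_0,X_0)\sim\M(dz)z(dx)$. By \eqref{adm} this law is preserved, so we obtain a stationary process $(Z_n,X_n,Y_n)_{n\in\mathbb Z}$ in which $(X,Y)$ has law $P$. With $\cG_n=\sigma(Z_k,Y_k:k\le n)$, we have $Z_n=P(X_n\in\cdot\mid\cG_n)$.

The $\sigma$-field $\cG_{-n}\vee\cF_{-n}$ is admissible at time $-n$, and $\cG_0=\cG_{-n}\vee\sigma(Y_{1-n},\dots,Y_0)$. Therefore $P(X_0\in\cdot\mid\cG_0\vee\cF_{-n})=\widehat Z_n\circ\tau^{-n}$. Condition on $\cG_0$, let $n\to\infty$, and use Lemma~\ref{criterion}:
\[
Z_0=E[\zeta_0\mid\cG_0]=\zeta(\omega_0,V_0),\qquad\text{where }V_n=P(\psi_n\in\cdot\mid\cG_n).
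\]

Define a norm $|\cdot|$ for measures on $U$ as we did on $\X$, and put $|w|_G^2=\int|gw|^2dg$. This is a $G$-invariant Hilbertian norm. We have $V_0=E[c_1^{-1}V_1\mid\cG_0]$, and $E|c_1^{-1}V_1|_G^2=E|V_0|_G^2$ by stationarity. Hence $V_1=c_1V_0$. By Lemma~\ref{indep}, $V_0$ is independent of $Y$ and has a $G$-invariant law $\kappa$. It follows that
\[
\M=\int_{\PP(U)}\M_w\,\kappa(dw).
\]

If $\M$ is ergodic, it must equal one of the $\M_w$. By Theorem~\ref{structure}(i), $Gw\mapsto\M_w$ is a continuous bijection from the compact space $\PP(U)/G$ onto the ergodic measures with barycenter $\pi$, and so is a homeomorphism. If $U$ is not a point, the measures $s\delta_u+(1-s)m$, $0\le s\le1$, have different $|\cdot|_G$-distances from $m$. They therefore lie in different orbits.

For the converse, the law of $\overline Z$ is the limit of the laws of the Markov chain $\widehat Z_n$. By the weak Feller property it is invariant, so it is a mixture of the $\M_w$. Jensen's inequality gives $\M_w(\Phi)\le E|\zeta_0|^2$ for every $w$. By \eqref{gap}, $\overline Z=\zeta_0$, and Lemma~\ref{criterion} applies.
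\end{proof}

\subsection{Proofs of the Results on $L$-Chains.}
For an $L$-chain and $\Phi\in C(\Z)$, the Arzel\`a--Ascoli theorem and the mean ergodic theorem give a uniform limit
\[
\Pi\Phi=\lim_{N\to\infty}\avg\eta^n\Phi .
\]
We have $\eta\Pi=\Pi\eta=\Pi$, and $\Phi-\Pi\Phi$ lies in the closure of $(I-\eta)C(\Z)$. Every invariant $\M$ satisfies $\M(\Phi)=\M(\Pi\Phi)$.

\begin{proof}[Proof of Theorem~\ref{Lchain}]
Convergence to a random ergodic measure is a general property of equicontinuous chains (cf.\ \cite{Rau}); we recall the argument. By the strong law for bounded martingale differences, $\avg(\Phi-\Pi\Phi)(Z_n)\to0$ almost surely. The bounded martingale $\Pi\Phi(Z_n)$ converges. Using a countable dense set of $\Phi$, the occupation measures converge almost surely to an invariant measure $\M$. Each $\Pi\Phi$ is continuous and converges along the path, so it is $\M$-almost surely constant. Thus $\M$ is ergodic, and by Theorem~\ref{class} it is one of the $\M_w$.

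Theorem~\ref{class} also gives (a)$\Leftrightarrow$(b). Under (b), the averaged laws of the filter converge to the invariant measure from every prior, so each point of its support is reachable. The implication (c)$\Rightarrow$(b) is from \cite{DY}, and (a)$\Rightarrow$(d) is Corollary~\ref{stability}.

Assume (d) and let $z\ll\pi$. By (d), \eqref{window} and the ergodic theorem for $\mu(\omega_n)$, the occupation measures of $Z_n^z$ converge to $\M_m$ in $P^z$-probability. So $\Pi\Phi(z)=\M_m(\Phi)$. By continuity, this holds for all $z$ carried by $\operatorname{supp}\pi$. Every invariant measure has barycenter $\pi$ and is thus carried by such $z$. Hence it equals $\M_m$, which proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{finite}]
We first couple the models started at $x$ and $x'$, measurably in $(x,x')$, so that the event
\[
B=\{Y_n=Y_n'\text{ for all }n\ge1,\ \text{and }d(X_n,X_n')\to0\}
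\]
has probability at least $1-d(x,x')/r$. Under Assumption~\ref{A1}, couple $X_1$ and $X_1'$ maximally, and on success keep the two models equal. Under Assumption~\ref{A2}, use an optimal Wasserstein coupling at each step. Then $E\,d(X_n,X_n')\le\theta^nd(x,x')$, so $d(X_n,X_n')\to0$ almost surely. Maximal couplings of the observations fail at some time with probability at most $\frac\gamma2\sum_{n\ge1}\theta^nd(x,x')=d(x,x')/r$.

Fix $u\ne u'$ in $U$. Draw $(\omega_0,g_0)\sim\nu\otimes dg$. Given this pair, draw $X_0\sim\zeta(\omega_0,g_0u)$ and $X_0'\sim\zeta(\omega_0,g_0u')$ independently, and run the coupling. The two marginals are the processes of Lemma~\ref{realize} for $w=\delta_u$ and $w=\delta_{u'}$.

For almost every $(\omega,g)$, the measures $\zeta(\omega,gu)$ and $\zeta(\omega,gu')$ are carried by different level sets of $\psi(\omega,\cdot)$, so they are mutually singular. Fix $\varepsilon>0$ and a dense sequence in $C(\X,[0,1])$. By dominated convergence, we can select $h_{\omega,g}$ measurably from finitely many terms of this sequence so that
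\[
\iint\big[\zeta(\omega,gu)(1-h_{\omega,g})+\zeta(\omega,gu')(h_{\omega,g})\big]\,\nu(d\omega)\,dg<\varepsilon .
\]
Let $(\omega_n,g_n)$ and $(\omega_n',g_n')$ be computed from $Y$ and $Y'$. By Lemma~\ref{realize}, for every $n$,
\[
E\big[1-h_{\omega_n,g_n}(X_n)+h_{\omega_n',g_n'}(X_n')\big]<\varepsilon .
\]
The integrand is nonnegative. On $B$ the two test functions agree, so it tends to $1$ by uniform continuity. Fatou's lemma shows that $B$ has probability at most $\varepsilon$, and hence zero.

Thus $d(X_0,X_0')\ge r$ almost surely. So the supports of $\zeta(\omega,gu)$ and $\zeta(\omega,gu')$ are almost surely at distance at least $r$. Any $k$ distinct points of $U$ therefore give $k$ points of $\X$ at mutual distance at least $r$, and compactness bounds $k$. The last claim follows from Theorem~\ref{class}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{nondeg}]
Differences of continuous convex functions are dense in $C(\Z)$. So it is enough to test both properties on a continuous convex $\Phi$.

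Suppose that the filter is an $L$-chain. Then $\Psi=\Pi\Phi$ is continuous and convex, and $\eta\Psi=\Psi$. Let $A$ be the nonempty closed set on which $\Psi$ is maximal. If $z\in A$ and $z'$ has a bounded density with respect to $z$, then $z$ is a convex combination in which $z'$ has positive weight. By convexity, $z'\in A$. As $A$ is closed, this extends to all $z'\ll z$.

For $z\in A$, the identity $\eta\Psi=\Psi$ gives $F(z,Y_1)\in A$ almost surely. Since $q>0$, we have $z\T\ll F(z,Y_1)$ almost surely, so $z\T\in A$. Iterating and passing to the limit gives $\pi\in A$. On the other hand, for every $z\in\Z$, Jensen's inequality gives
\[
\Psi(z)=\eta^k\Psi(z)\ge\Psi(z\T^k)\longrightarrow\Psi(\pi).
\]
So $\pi$ also minimizes $\Psi$. Thus $\Pi\Phi$ is constant, and the invariant measure is unique.

Conversely, let $\M$ be the unique invariant measure. We use Kunita's convex ordering \cite{Kun}. The function $\Phi_n=\eta^n\Phi$ is continuous and convex, so
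\[
\Phi_n(z\T^k)\le\Phi_{n+k}(z)\le\int\Phi_n(\delta_x)\,z\T^k(dx).
\]
Since $z\T^k\to\pi$ uniformly in $z$, for every $n$ we get
\[
\Phi_n(\pi)\le\liminf_k\inf_z\Phi_k(z)\le\limsup_k\sup_z\Phi_k(z)\le\int\Phi_n(\delta_x)\,\pi(dx).
\]
Average the outer terms over $n\le N$. Both averages tend to $\M(\Phi)$, because $\eta$ is a uniquely ergodic weak Feller kernel on a compact space. Hence $\eta^k\Phi\to\M(\Phi)$ uniformly. A uniformly convergent sequence of continuous functions is equicontinuous, so the filter is an $L$-chain.
\end{proof}

\end{document}
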